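\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ITV}{I_{\mathrm{TVD}}}

\title{Winning Against Every Peer:\\ What Exact TVD-MI Rankings Guarantee About Information and Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robertson and Koyejo score an AI agent by the total-variation mutual information (TVD-MI) between its report and a peer's. They read the score as evidence of preserved information and, empirically, of quality. We determine how far these readings can be justified in the most favorable setting: alphabets are finite, scores are known exactly, and agent $A$ scores at least as well as agent $B$ against every conditionally independent peer. Then $A$ has at most one bit less Shannon information than $B$, whatever the alphabet sizes, and one bit is optimal. The extremal agent fabricates where the other abstains. An additive guarantee holds for another $f$-mutual information exactly when $f'(2t)-f'(t)$ is bounded for $t\ge1$. The guarantee on quality is much weaker. We construct a task with $k$ candidate answers on which $B$ succeeds with probability $1-o(1)$, no reader of $A$'s report succeeds with probability above $O(k^{-1/2}\ln^{3/2}k)$, and yet $A$ scores at least as well against every peer under every $f$-mutual information. This separation is optimal up to the logarithmic factor.
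\end{abstract}

\section{Introduction}

Suppose that one AI agent outscores another in an evaluation without ground truth. What have we learned about the two agents? In the mutual evaluation framework of \citet{rk}, a critic decides whether two reports concern the same source. The advantage of the best critic is the total-variation mutual information (TVD-MI) of the reports. TVD-MI is chosen because it is bounded, whereas large values of Shannon information need exponentially many samples to certify \citep{ms}.

The data processing inequality shows that garbling a report cannot raise this score. Using the score to rank agents calls for a converse: an agent that scores as well should be about as informative, or about as useful. \citet[Section~3.2]{rk} state strict incentives for strictly convex generators, a class that excludes total variation. They support the link to quality by experiment and caution that it is not universal. This leaves open how strong a converse is possible.

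We study the question with every practical obstacle removed. The critic is optimal, there is no sampling error, and the overseer may compare the agents against any peer at all. We say that $A$ \emph{dominates} $B$ if it scores at least as well in every such comparison. A failure that survives dominance cannot be repaired by more data, a better critic or a larger panel.

\textbf{Our Results.} For finite alphabets and peers that are conditionally independent of the agents given the source, we prove the following.
\begin{enumerate}
\item \textbf{The worst-case loss of Shannon information is exactly one bit.} If $A$ dominates $B$, then $I(B;W)\le I(A;W)+\ln2$ for every peer $W$, including the source itself. No smaller constant works. We also find the exact worst case under any upper bound on $A$'s score (Theorem~\ref{thm:bit}).
\item \textbf{Additive guarantees stop at Shannon growth.} The worst-case loss of $f$-mutual information under dominance is finite if and only if $\sup_{t\ge1}(f'(2t)-f'(t))<\infty$ (Theorem~\ref{thm:f}).
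\item \textbf{Task success can fall by a factor of about $\sqrt k$.} On tasks with $k$ candidate answers and utilities in $[0,1]$, dominance loses a factor of at most $1+2\sqrt k$. Up to a factor $O(\ln^{3/2}k)$ this loss occurs, even when $B$ is almost always right and $A$ scores at least as well under every $f$ (Theorem~\ref{thm:task}).
\end{enumerate}

\textbf{Roadmap.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:framework} gives the model, the theorems and sketches of their proofs. Section~\ref{sec:findings} describes the extremal agents. Appendix~\ref{app:proofs} contains the full proofs.

\section{Background and Related Work}\label{sec:related}

\textbf{Peer Prediction.} Payment by $f$-mutual information is due to \citet{ks}. Its total-variation case corresponds to the correlated agreement mechanism of \citet{safp}, who observed that signals with the same sign pattern against a given peer can be merged without penalty. Recent work asks which dependence measures have unbiased finite-sample estimators \citep{aznag,kong}, or obtains Shannon and Pearson scores by replicating a worker \citep{rob}. We keep the score fixed and ask what its exact values imply.

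\textbf{Comparison of Channels.} Dominance says that one channel preserves total variation at least as well as another for every pair of input laws. The analogous order for Kullback--Leibler divergence is the less noisy order \citep{km,mp}. The contraction inequality of \citet{cohen} shows that the first order implies the second when the dominating channel is an erasure channel. Theorem~\ref{thm:bit} treats arbitrary finite channels. In the terminology of \citet{kh}, a dominating channel is less noisy with an advantage of one bit. It is also classical that superiority in all binary decisions does not imply superiority in all decisions \citep{blackwell,torgersen,br}. Theorem~\ref{thm:task} quantifies this failure in terms of the number of actions.

\textbf{Decoys and Random Walks.} Hiding one sample among independent decoys is the basis of contrastive estimation \citep{oord} and of the privacy blanket \citep{balle}. The resulting total variation is an importance sampling error. \citet{cd} show that such errors drop at a sample size of about $e^{D}$, where $D$ is the Kullback--Leibler divergence, provided that the log-likelihood ratio is concentrated. We need an additive comparison with sharp constants and no concentration assumption. We obtain it from an identity of \citet{kac} and the ladder-height method \citep[Chapter~XII]{feller}. We also use the standard expansion of $f$-divergences in hinge functions \citep[see][]{sv}.

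\paragraph{What is new here?} We know of no earlier alphabet-free bound on the Shannon information lost under total-variation dominance of general channels. We give the optimal bound, identify all generators with $f(0)<\infty$ that admit such a bound, and find the exponent of the corresponding loss in task success.

\section{Theoretical Framework}\label{sec:framework}

This section defines dominance and states its consequences, first for information and then for quality. Logarithms are natural, $x_+=\max(x,0)$, and $[n]=\{1,\dots,n\}$. We write
\[
h(x)=-x\ln x-(1-x)\ln(1-x),\qquad h^*(x)=h(\min\{x,1/2\}).
\]
The function $h^*$ is concave and nondecreasing on $[0,1]$, with maximum $\ln2$.

\subsection{Ranking Agents Against Peers}

A \emph{source} is a random variable $Z$ with finite support. An \emph{agent} or \emph{peer} is a channel from $Z$ to a finite alphabet, and we use one letter for the channel and its report. Reports are conditionally independent given $Z$, so there are no shared coins. Symbols of probability zero are discarded. The source itself is an admissible peer.

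A \emph{generator} is a convex function $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, and $f'$ denotes its right derivative. Set
\[
I_f(A;W)=\sum_{a,w}P_A(a)P_W(w)\,f\!\left(\frac{P_{AW}(a,w)}{P_A(a)P_W(w)}\right).
\]
The generator $t\ln t$ gives Shannon information $I$, and $\frac12|t-1|$ gives $\ITV$.

\begin{definition}[Dominance]
Agent $A$ \emph{dominates} agent $B$, written $A\succeq B$, if $\ITV(A;W)\ge\ITV(B;W)$ for every peer $W$.
\end{definition}

The mechanism of \citet{rk} pays a sum of pairwise scores. With exact scores, $A\succeq B$ therefore means that $A$ earns at least as much as $B$ against every panel.

Viewing $A$ as a stochastic matrix, we have $\ITV(A;W)=\frac12\sum_w\|\mu_wA\|_1$, where $\mu_w=P_{ZW}(\cdot,w)-P_W(w)P_Z$. Each $\mu_w$ has sum zero, and every vector with sum zero is a multiple of such a vector for some binary peer. Hence $A\succeq B$ if and only if $\|\mu A\|_1\ge\|\mu B\|_1$ for all $\mu$ with sum zero. This is the channel order of Section~\ref{sec:related}.

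\subsection{Limits on Information Loss}

\begin{theorem}[One Bit Is the Exact Worst Case]\label{thm:bit}
If $A\succeq B$, then for every peer $W$,
\[
I(B;W)-I(A;W)\ \le\ h^*\bigl(\ITV(A;W)\bigr)\ \le\ \ln2 .
\]
For each $\tau\in(0,1]$, the supremum of the left side over all finite sources, pairs $A\succeq B$ and peers with $\ITV(A;W)\le\tau$ equals $h^*(\tau)$. It is approached with $W=Z$ and with $A$ a post-processing of $B$ that ties with $B$ against every peer.
\end{theorem}

The upper bound uses only the following peers.

\begin{definition}[Lineup]
Given a peer $W$ and an integer $K\ge1$, the \emph{lineup} $W^{(K)}$ reports a $K$-tuple. A uniformly random, undisclosed position holds a report of $W$ on the current source. The other positions hold independent draws from $P_W$.
\end{definition}

An overseer can assemble a lineup from the peer's reports on other sources. Larger lineups are harder to recognize, and adding up the scores on a logarithmic scale nearly recovers Shannon information.

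\begin{lemma}[Lineup Scores]\label{lem:lineup}
Let $\Lambda(A;W)=\sum_{K\ge1}\ln(1+1/K)\,\ITV(A;W^{(K)})$. For every agent $A$ and peer $W$,
\[
I(A;W)\ \le\ \Lambda(A;W)\ \le\ I(A;W)+h^*\bigl(\ITV(A;W)\bigr).
\]
\end{lemma}

\begin{proof}[Proof sketch]
Given $A$, the $K$th lineup score is the expected increase, at step $K$, of the running maximum of a centered random walk. The steps are one minus a likelihood ratio, so they are at most one. Stopping the walk at a geometric time gives upper and lower bounds on its expected maximum through the moment generating function of a step. Both $\Lambda$ and $I$ are integrals over the stopping rate, and we compare the integrals. The upper bound of Theorem~\ref{thm:bit} follows because dominance gives $\Lambda(B;W)\le\Lambda(A;W)$.
\end{proof}

A single peer can replace the infinite family. Let $W^*_M$ draw $K\in[M]$ independently of $Z$, with probability $\ln(1+1/K)/\ln(M+1)$, and report $(K,W^{(K)})$.

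\begin{corollary}[Resolution of TVD-MI]\label{cor:res}
\leavevmode
\begin{enumerate}
\item[(a)] If $W$ has $n$ symbols and $\ITV(A;W^*_M)\ge\ITV(B;W^*_M)-\varepsilon$, then
\[
I(B;W)-I(A;W)\le\ln2+\sqrt{n/M}+\varepsilon\ln(M+1).
\]
\item[(b)] Consider rules that estimate $I(A;Z)$ from the law of $Z$ and the scores $\ITV(A;W)$ against all peers. The least possible worst-case absolute error, over all finite sources and agents, is exactly $\frac12\ln2$.
\end{enumerate}
\end{corollary}

For certification from samples, \citet{rk} distinguish bounded from unbounded divergences. For transferring a ranking, the boundary lies further out.

\begin{theorem}[Which Divergences Inherit the Ranking]\label{thm:f}
For a generator $f$, let $c_f=\sup_{t\ge1}\bigl(f'(2t)-f'(t)\bigr)$. The supremum of $I_f(B;W)-I_f(A;W)$ over all finite sources, pairs $A\succeq B$ and peers $W$ is finite if and only if $c_f<\infty$. In that case it is at most $f(0)+f'(1)+5c_f$.
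\end{theorem}

The condition holds for all bounded divergences and for Shannon information. It fails for $t^\alpha-1$ whenever $\alpha>1$, and in particular for Pearson's $\chi^2$.

\subsection{Limits on Quality}

A \emph{task with $k$ answers} is a utility $u(z,i)\in[0,1]$ for source values $z$ and answers $i\in[k]$. The \emph{value} of an agent is the utility achieved by the best reader of its report,
\[
V(A)=\E\max_{i\in[k]}\E[u(Z,i)\mid A].
\]
The reader knows the agent's channel and has unlimited computation. When $u$ takes values in $\{0,1\}$, the value is the probability of giving an acceptable answer.

\begin{theorem}[The Square-Root Gap]\label{thm:task}
\leavevmode
\begin{enumerate}
\item[(a)] If $A\succeq B$, then $V(A)\ge V(B)/(1+2\sqrt k)$ on every task with $k$ answers.
\item[(b)] For all sufficiently large $k$ there are a source, a $\{0,1\}$-valued task with $k$ answers, and agents $A,B$ such that $I_f(A;W)\ge I_f(B;W)$ for every generator $f$ and every peer $W$, while
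\[
V(B)\ge1-\frac1{\ln k},\qquad V(A)\le\frac{900\,(\ln k)^{3/2}}{\sqrt k}.
\]
\item[(c)] Suppose that $u$ is $\{0,1\}$-valued, that each source value has exactly one acceptable answer, and that this answer is uniform on $[k]$, with $k\ge2$. Put $\kappa(A)=(V(A)-1/k)/(1-1/k)$. Then $A\succeq B$ implies $\kappa(A)\ge\kappa(B)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Binary peers test each linear functional of the posterior. Averaging over Gaussian functionals compares Euclidean norms, which gives (a) and (c). In (b), agent $B$ names one answer, which is usually acceptable. Agent $A$ lists all acceptable answers among many unacceptable ones. The list rarely identifies an acceptable answer, but it reveals approximately how many lie in any given set. By mixing lists of different lengths, we turn these approximations into exact simulations of every binary test on $B$'s report. This gives the inequality for every $f$.
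\end{proof}

\section{Findings: The Extremal Agents}\label{sec:findings}

We now give the examples behind the theorems.

\subsection{Fabricating Earns as Much as Abstaining}\label{sec:fab}

Let $Z$ be uniform on $[n]$ and fix $\tau\in(0,1)$. The \emph{abstainer} $B$ reports $Z$ with probability $\tau$ and a special symbol $\bot$ otherwise. The \emph{fabricator} $A$ follows the same rule but replaces $\bot$ by an independent uniform element of $[n]$. These are the familiar erasure and symmetric channels. For every peer $W$ and every $z\in[n]$,
\[
P_{AW}(z,w)-P_A(z)P_W(w)=\tau\bigl(P_{ZW}(z,w)-P_Z(z)P_W(w)\bigr).
\]
The same identity holds for $B$, and the corresponding difference at $\bot$ is zero. Therefore
\begin{equation}\label{eq:tie}
\ITV(A;W)=\ITV(B;W)=\tau\,\ITV(Z;W)\le\tau\qquad\text{for every peer }W.
\end{equation}
On the other hand, $I(B;Z)=\tau\ln n$ and $I(A;Z)=\ln n-h(\beta)-\beta\ln(n-1)$, where $\beta=(1-\tau)(1-1/n)$. Hence
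\begin{equation}\label{eq:gap}
I(B;Z)-I(A;Z)\longrightarrow h(\tau)\qquad(n\to\infty).
\end{equation}
The information lost is the indication of whether the report can be trusted. By Theorem~\ref{thm:bit}, no manipulation that is free against every peer destroys more than the one bit approached at $\tau=1/2$.

\subsection{Ground Truth Alone Is a Weak Peer}\label{sec:truth}

One might expect the source itself to be the most demanding peer. Let $Z=(C,U)$, where $C$ is a fair bit and $U$ is independent and uniform on $[n]$. Let $B$ report $C$ together with the fabricator's report on $U$ for $\tau=1/2$, and let $A$ report only $C$. For both agents, the likelihood ratio against $Z$ is zero when the bits disagree and at least one when they agree. Thus
\[
\ITV(A;Z)=\ITV(B;Z)=\tfrac12,\qquad I(B;Z)-I(A;Z)=\tfrac12\ln n-O(1).
\]
Against the ground truth, an agent can discard an unbounded amount of information for free. Against the lineup peer $Z^*_M$, Corollary~\ref{cor:res} caps the free loss at $\ln2+\sqrt{2n/M}$.

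\subsection{Padded Lists Earn as Much as Correct Answers}\label{sec:pad}

For large $k$, put
\[
\eta=\frac1{\ln k},\qquad\lambda=\sqrt{\frac{\ln k}{k}},\qquad s=\left\lceil\frac{288\,k\lambda}{\eta}\right\rceil .
\]
The source $Z$ is a uniformly random $s$-element subset of $[k]$, and answer $i$ is acceptable if $i\in Z$.

\textbf{The concise agent.} With probability $1-\eta$, agent $B$ reports a uniform element of $Z$. Otherwise it reports a uniform element of $[k]$.

\textbf{The padding agent.} Choose $J$ so that $\lambda\le2^{-J}<2\lambda$. Define
\[
r_j=2^{-j-1},\quad a_j=\frac{\eta r_j}{8}\quad(0\le j<J),\qquad
p_j=2a_{j-1}\quad(1\le j\le J),\qquad p_0=1-\sum_{j=1}^Jp_j .
\]
For large $k$ we have $s\le k$, $2\le J\le\ln k$ and $p_0\ge1-\eta/4$. For $j<J$, the list $R_j$ contains $Z$ and contains each other answer independently with probability $r_j$. Let $R_J=Z$. Agent $A$ draws a level $j$ with probability $p_j$ and reports $(j,R_j)$.

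Most of the time, $A$ lists about half of all answers, and almost every entry is wrong. The shorter lists are too rare to be of much use to a reader. Appendix~\ref{app:task} shows that these agents satisfy Theorem~\ref{thm:task}(b).

\section{Discussion}

The two readings of TVD-MI have different limits. As a signal of preserved information, the score is accurate to one bit once the panel contains lineups. Without them, Section~\ref{sec:truth} shows that the error can be unbounded.

As a signal of quality, the score depends on the kind of task. For balanced multiple-choice tasks, an agent that dominates a nearly perfect agent is itself nearly perfect, by Theorem~\ref{thm:task}(c). For tasks with many acceptable answers it can be nearly useless, and changing $f$ does not help. \citet{rk} name the addition of unhelpful source-specific detail as an attack that their experiments do not cover. The padding agent is a precise version of this concern that works against all peers at once and needs no coordination with them.

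\subsection{Limitations and Future Directions}

\textbf{Exact scores.} The positive results concern population scores under an optimal critic. Corollary~\ref{cor:res}(a) tolerates score error, but it is informative only for very large lineups. It does not evade the sampling limits of \citet{ms}, and we report no experiments with language models.

\textbf{Scope of the lower bounds.} The examples apply to rankings formed from pairwise scores of the reports as submitted. An overseer that inspects reports in other ways, for example by counting abstentions or limiting length, may separate these agents. The padding agent is not a post-processing of the concise agent, so it is consistent with the incentive guarantee of \citet{rk}.

\textbf{Remaining gap.} Parts (a) and (b) of Theorem~\ref{thm:task} differ by a factor of order $\ln^{3/2}k$. We do not know how much of this factor is necessary.

\section{Conclusions}

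On finite alphabets, scoring at least as well in TVD-MI against every conditionally independent peer guarantees Shannon information to within one bit, and the constant cannot be improved. The same ranking guarantees only about a $k^{-1/2}$ fraction of task value. No choice of peers or of $f$-mutual information improves that exponent, so stronger guarantees on quality must use the structure of the task or evidence beyond these scores.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Two Lemmas on a Random Walk}\label{app:walk}

Let $L\ge0$ be a nonconstant random variable with finitely many values and $\E L=1$. Let $L_1,L_2,\dots$ be independent copies. Put
\[
\xi_i=1-L_i\le1,\qquad S_K=\xi_1+\dots+\xi_K,\qquad
\Delta_K=\frac{\E(S_K)_+}{K}=\frac{\E|S_K|}{2K}.
\]
The triangle inequality gives $\Delta_K\le\Delta_1<1$.

Let $\psi(y)=\ln\E e^{y\xi_1}$. This function is strictly convex and satisfies $\psi(0)=\psi'(0)=0$. It tends to infinity as $y\to\infty$, because $\Pr(\xi_1>0)>0$. So it is an increasing bijection of $(0,\infty)$, and we denote its inverse by $\theta(q)$. Since $\psi'\le1$, the function
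\[
\rho(q)=\theta(q)-q
\]
is nonnegative and nondecreasing.

\begin{lemma}\label{lem:walk}
For $q>0$, let $m(q)=\sum_{K\ge1}e^{-qK}\Delta_K$. Then
\[
\frac1{e^{\theta(q)}-1}\ \le\ m(q)\ \le\ \frac{q}{\theta(q)\,(e^q-1)}.
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta(q)$, $m=m(q)$ and $\bar S_K=\max\{0,S_1,\dots,S_K\}$.

\textbf{Kac's identity.} We recall why $\E\bar S_K-\E\bar S_{K-1}=\Delta_K$. On $\{S_K\le0\}$ the two maxima agree. On $\{S_K>0\}$ we have $\bar S_K=\xi_1+\bar S'$, where $\bar S'$ is the maximum, including zero, of the walk with steps $\xi_2,\dots,\xi_K$. A cyclic shift of the steps shows that $(\bar S',S_K)$ and $(\bar S_{K-1},S_K)$ have the same law. The difference of expectations is therefore $\E[\xi_1;S_K>0]$, which equals $\Delta_K$ by exchangeability.

Let $G$ be independent of the walk, with $\Pr(G\ge K)=e^{-qK}$ for integers $K\ge0$. Summing the identity gives $m=\E\bar S_G$.

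\textbf{The first ladder height.} Let $\sigma$ be the first $K\ge1$ with $S_K>0$. When $\sigma<\infty$, put $H=S_\sigma\in(0,1]$. Let $\mathcal E=\{\sigma\le G\}$ and $p=\Pr(\mathcal E)$, so that $0<p\le e^{-q}$. Off $\mathcal E$ we have $\bar S_G=0$. On $\mathcal E$, the walk and the geometric clock both restart at time $\sigma$. Hence $m=\E[H;\mathcal E]+pm$, that is,
\begin{equation}\label{eq:ladder}
m=\frac{\E[H;\mathcal E]}{1-p}.
\end{equation}
The martingale $e^{\theta S_K-qK}$, stopped at $\sigma$, is bounded by $e^\theta$ and tends to zero on $\{\sigma=\infty\}$. Optional stopping gives
\begin{equation}\label{eq:stop}
1=\E[e^{\theta H-q\sigma};\sigma<\infty]=\E[e^{\theta H};\mathcal E].
\end{equation}

\textbf{The two bounds.} Since $0<H\le1$, convexity gives $e^{\theta H}-1\le(e^\theta-1)H$. By \eqref{eq:stop}, $1-p\le(e^\theta-1)\E[H;\mathcal E]$. With \eqref{eq:ladder}, this is the lower bound.

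Jensen's inequality applied to \eqref{eq:stop} gives $\theta\,\E[H\mid\mathcal E]\le x$, where $x=\ln(1/p)\ge q$. By \eqref{eq:ladder}, $m\le x/(\theta(e^x-1))$. The upper bound follows because $x/(e^x-1)$ is decreasing.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $D=\E[L\ln L]$ and $\Phi=\sum_{K\ge1}\ln(1+1/K)\Delta_K$. Then $D\le\Phi\le D+h^*(\Delta_1)$.
\end{lemma}

\begin{proof}
The series converges, since $\Delta_K\le\frac12\sqrt{\operatorname{Var}(L)/K}$.

\textbf{Integral representations.} Frullani's formula gives $\ln(1+1/K)=\int_0^\infty e^{-qK}(1-e^{-q})\,dq/q$, so
\begin{equation}\label{eq:Phi}
\Phi=\int_0^\infty m(q)\,\frac{1-e^{-q}}{q}\,dq.
\end{equation}
For $x\ge0$,
\[
x\ln x=\int_0^\infty\bigl(e^{-yx}-1+x(1-e^{-y})\bigr)\frac{dy}{y^2}.
\]
Indeed, both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/x$ for $x>0$. Taking expectations gives $D=\int_0^\infty e^{-y}(e^{\psi(y)}-1)y^{-2}\,dy$. We substitute $e^{\psi(y)}-1=\int_0^{\psi(y)}e^q\,dq$ and use Tonelli's theorem to obtain
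\begin{equation}\label{eq:D}
D=\int_0^\infty e^q\,\Gamma(\theta(q))\,dq,\qquad\text{where}\quad
\Gamma(\theta):=\int_\theta^\infty\frac{e^{-y}}{y^2}\,dy=\int_1^\infty\frac{t-1}{t}\,e^{-t\theta}\,dt.
\end{equation}
The last equality follows from $e^{-y}y^{-2}=\int_1^\infty(t-1)e^{-ty}\,dt$.

\textbf{Lower bound.} Lemma~\ref{lem:walk} gives $m(q)\ge\sum_{K\ge1}e^{-Kq}e^{-K\rho(q)}$. Also, $e^{-Kq}(1-e^{-q})/q=\int_K^{K+1}e^{-tq}\,dt$. Inserting these into \eqref{eq:Phi} and substituting $x=tq$, we get
\[
\Phi\ \ge\ \int_1^\infty\!\!\int_0^\infty e^{-tq-\lfloor t\rfloor\rho(q)}\,dq\,dt
=\int_1^\infty\frac{dt}{t}\int_0^\infty e^{-x}\,e^{-\lfloor t\rfloor\rho(x/t)}\,dx.
\]
Substituting $x=(t-1)q$ in \eqref{eq:D}, we get
\[
D=\int_1^\infty\frac{dt}{t}\int_0^\infty e^{-x}\,e^{-t\rho(x/(t-1))}\,dx.
\]
Since $\rho$ is nonnegative and nondecreasing, $\lfloor t\rfloor\rho(x/t)\le t\rho(x/(t-1))$. Hence $\Phi\ge D$.

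\textbf{Upper bound.} Let $x(q)=(e^q-1)m(q)$. This is a weighted average of the $\Delta_K$, so $0<x(q)\le\Delta_1$. Lemma~\ref{lem:walk} gives $\theta(q)\le q/x(q)$. Since $\Gamma$ is decreasing, \eqref{eq:Phi} and \eqref{eq:D} give
\[
\Phi-D\le\int_0^\infty F(q,x(q))\,dq,\qquad F(q,x):=\frac{xe^{-q}}{q}-e^q\,\Gamma(q/x).
\]
We have $F(q,0+)=0$ and
\[
\partial_xF(q,x)=\frac{e^{-q}-e^{-q(1-x)/x}}{q}.
\]
This derivative is nonnegative for $x\le1/2$ and nonpositive for $1/2\le x<1$. So $F(q,x(q))\le F(q,x^*)$, where $x^*=\min\{\Delta_1,1/2\}$. Tonelli's theorem and Frullani's formula now give
\[
\Phi-D\le\int_0^{x^*}\!\!\int_0^\infty\partial_xF(q,x)\,dq\,dx=\int_0^{x^*}\ln\frac{1-x}{x}\,dx=h(x^*).\qedhere
\]
\end{proof}

The conclusion of Lemma~\ref{lem:scalar} also holds for $L\equiv1$, when every term is zero.

\subsection{Proofs of Lemma~\ref{lem:lineup}, Theorem~\ref{thm:bit} and Corollary~\ref{cor:res}}

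\begin{proof}[Proof of Lemma~\ref{lem:lineup}]
For a report $a$, regard $L^a(w)=P_{W\mid A}(w\mid a)/P_W(w)$ as a random variable under $P_W$. It has mean one. Let $\Delta_K^a$ be the associated quantities from Appendix~\ref{app:walk}. The marginal law of $W^{(K)}$ is $P_W^{\otimes K}$. Given $A=a$, its density with respect to that law is $K^{-1}\sum_{i=1}^KL^a(w_i)$. Therefore
\begin{equation}\label{eq:avg}
\ITV(A;W^{(K)})=\sum_aP_A(a)\,\Delta_K^a,\qquad I(A;W)=\sum_aP_A(a)\,\E[L^a\ln L^a].
\end{equation}
Apply Lemma~\ref{lem:scalar} to each $L^a$ and average over $a$. By concavity, the average of $h^*(\Delta_1^a)$ is at most $h^*(\ITV(A;W))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
Every lineup is a peer, so dominance and Lemma~\ref{lem:lineup} give
\[
I(B;W)\le\Lambda(B;W)\le\Lambda(A;W)\le I(A;W)+h^*\bigl(\ITV(A;W)\bigr).
\]
Since $h^*$ is nondecreasing, the supremum in the statement is at most $h^*(\tau)$. By \eqref{eq:tie} and \eqref{eq:gap}, the fabricator and abstainer with parameter $\min\{\tau,1/2\}$ approach this value.
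\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:res}]
(a) We have
\[
\sum_aP_A(a)\,\E[(L^a)^2]=\sum_{w,a}P_{A\mid W}(a\mid w)\,P_{W\mid A}(w\mid a)\le n .
\]
By \eqref{eq:avg} and Cauchy--Schwarz, $\ITV(A;W^{(K)})\le\frac12\sqrt{n/K}$. The terms of $\Lambda(A;W)$ with $K>M$ thus total at most $\frac12\sqrt n\sum_{K>M}K^{-3/2}\le\sqrt{n/M}$. The remaining terms total $\ln(M+1)\ITV(A;W_M^*)$, because $K$ is disclosed and independent of the source. Hence
\[
I(A;W)-\sqrt{n/M}\ \le\ \ln(M+1)\,\ITV(A;W_M^*)\ \le\ I(A;W)+\ln2 .
\]
This holds for every agent. Use the left inequality for $B$ and the right one for $A$.

(b) By Lemma~\ref{lem:lineup}, the rule $\Lambda(A;Z)-\frac12\ln2$ has error at most $\frac12\ln2$. Conversely, by \eqref{eq:tie}, any rule gives the same estimate for the fabricator and the abstainer with $\tau=1/2$. By \eqref{eq:gap}, it errs by at least $\frac12\ln2-o(1)$ on one of them.
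\end{proof}

\subsection{Proof of Theorem~\ref{thm:f}}

For a fixed peer $W$ and $\gamma\ge0$, define
\begin{equation}\label{eq:hinge}
e_A(\gamma)=\sum_{a,w}\bigl(P_{AW}(a,w)-\gamma P_A(a)P_W(w)\bigr)_+=\E(L_A-\gamma)_+ ,
\end{equation}
where $L_A=P_{AW}/(P_AP_W)$ and the expectation is under $P_A\otimes P_W$. The function $e_A$ is nonincreasing and takes values in $[0,1]$.

\begin{proof}
Subtracting $f'(1)(t-1)$ from $f$ changes none of $I_f$, $c_f$ and $f(0)+f'(1)$. So we may assume that $f'(1)=0$, and hence that $f\ge0$. Let $\nu$ be the measure on $(1,\infty)$ with $\nu((x,y])=f'(y)-f'(x)$. Then
\begin{equation}\label{eq:expand}
f(t)=f(t)\mathbf 1\{t<1\}+\int_{(1,\infty)}(t-\gamma)_+\,\nu(d\gamma),
\end{equation}
and the first term lies in $[0,f(0)]$.

\textbf{Sufficiency.} For $\gamma\ge1$, let $d_A(\gamma)=\ITV(A;W^{(\lfloor\gamma\rfloor)})$. Nonnegative numbers satisfy $(\sum_{i\le K}L_i-K)_+\ge\sum_{i\le K}(L_i-K)_+$. Since $\Delta_K=\E(-S_K)_+/K$, this gives $\Delta_K\ge\E(L-K)_+$. By \eqref{eq:avg}, $d_A\ge e_A$ and $d_B\ge e_B$. Dominance gives $d_A\ge d_B$, so $(e_B-e_A)_+\le d_A-e_A$.

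Next, $\int_1^\infty(x-\gamma)_+\,d\gamma/\gamma=(x\ln x-x+1)\mathbf 1\{x>1\}$, and $x\ln x-x+1\le1$ on $[0,1]$. Hence $\int_1^\infty e_A(\gamma)\,d\gamma/\gamma\ge I(A;W)-1$. Also, $\int_1^\infty d_A(\gamma)\,d\gamma/\gamma=\Lambda(A;W)$. Lemma~\ref{lem:lineup} now gives
\[
\int_1^\infty\bigl(e_B(\gamma)-e_A(\gamma)\bigr)_+\frac{d\gamma}{\gamma}\le1+\ln2 .
\]
On the block $(2^j,2^{j+1}]$, the supremum of $(e_B-e_A)_+$ is at most its average under $d\gamma/(\gamma\ln2)$ plus the oscillations of $e_A$ and $e_B$ on the block. By monotonicity, the oscillations total at most $2$ over all $j\ge0$. The suprema therefore total at most $(1+\ln2)/\ln2+2<5$. Each block has $\nu$-measure at most $c_f$. By \eqref{eq:expand},
\[
I_f(B;W)-I_f(A;W)\le f(0)+\int(e_B-e_A)_+\,d\nu\le f(0)+5c_f .
\]

\textbf{Necessity.} Fix $t\ge2$. Take the fabricator $A$ and the abstainer $B$ with $\tau=1/2$ and $n=\lceil4t\rceil\le5t$. Their likelihood ratios against $Z$ give
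\[
I_f(B;Z)\ge\frac{f(n)}{2n},\qquad I_f(A;Z)\le\frac1nf\Bigl(\frac{n+1}{2}\Bigr)+f(1/2).
\]
For $\gamma>1$, the quantity $\frac12(n-\gamma)_+-(\frac{n+1}2-\gamma)_+$ is nonnegative. For $\gamma\in(t,2t]$ it equals $(\gamma-1)/2\ge t/4$. By \eqref{eq:expand},
\[
I_f(B;Z)-I_f(A;Z)\ge\frac{f'(2t)-f'(t)}{20}-f(1/2).
\]
If $c_f=\infty$, the right side is unbounded over $t\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:task}}\label{app:task}

We begin with a standard sufficient condition for comparing all $f$-mutual informations at once.

\begin{lemma}\label{lem:sim}
Suppose that for every set $T$ of reports of $B$ there is a function $g_T$, with values in $[0,1]$, such that
\[
\E[g_T(A)\mid Z]=\Pr(B\in T\mid Z).
\]
Then $I_f(A;W)\ge I_f(B;W)$ for every generator $f$ and every peer $W$.
\end{lemma}

\begin{proof}
Fix $W$ and $\gamma\ge0$. Let $T_w=\{b:P_{BW}(b,w)>\gamma P_B(b)P_W(w)\}$. By conditional independence and the hypothesis,
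\[
e_B(\gamma)=\sum_{w,a}g_{T_w}(a)\bigl(P_{AW}(a,w)-\gamma P_A(a)P_W(w)\bigr)\le e_A(\gamma).
\]
On the finitely many values of $L_A$ and $L_B$, the function $f$ agrees with its piecewise linear interpolant. This interpolant is an affine function plus a nonnegative combination of hinges $(t-\gamma)_+$. Both likelihood ratios have mean one, so the claim follows from \eqref{eq:hinge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:task}(a) and (c)]
If $W$ is binary with $\Pr(W=1\mid Z)=g(Z)$, then $\ITV(A;W)=\E\bigl|\E[g(Z)\mid A]-\E g(Z)\bigr|$. By affine rescaling, dominance implies
\begin{equation}\label{eq:binary}
\E\bigl|\E[g(Z)\mid B]-\E g(Z)\bigr|\le\E\bigl|\E[g(Z)\mid A]-\E g(Z)\bigr|
\end{equation}
for every real function $g$. Let $v_A=(\E[u(Z,i)\mid A])_{i\in[k]}$, define $v_B$ likewise, and let $\bar v$ be their common mean. Apply \eqref{eq:binary} to $g=\sum_i\omega_iu(\cdot,i)$ and average over a standard Gaussian vector $\omega$. Since $\E|\langle\omega,x\rangle|=\sqrt{2/\pi}\,\|x\|_2$, we obtain
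\begin{equation}\label{eq:l2}
\E\|v_B-\bar v\|_2\le\E\|v_A-\bar v\|_2 .
\end{equation}

(a) We have $V(A)=\E\|v_A\|_\infty\ge\|\bar v\|_\infty$. By \eqref{eq:l2},
\[
V(B)\le\|\bar v\|_\infty+\E\|v_B-\bar v\|_2\le V(A)+\sqrt k\,\E\|v_A-\bar v\|_\infty\le(1+2\sqrt k)\,V(A).
\]

(c) Here $v_A$ and $v_B$ are probability vectors and $\bar v$ is uniform. For a probability vector $v$ with largest entry $1/k+x$,
\[
\frac{k}{k-1}\,x^2\ \le\ \|v-\bar v\|_2^2=\|v\|_2^2-\frac1k\ \le\ x .
\]
The left inequality holds because the other $k-1$ entries of $v-\bar v$ sum to $-x$. The right one holds because $\|v\|_2^2\le\|v\|_\infty$. With \eqref{eq:l2} and Jensen's inequality, this gives
\[
\sqrt{\frac{k}{k-1}}\Bigl(V(B)-\frac1k\Bigr)\le\sqrt{V(A)-\frac1k}.
\]
Squaring and multiplying by $k/(k-1)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:task}(b)]
We use the source and agents of Section~\ref{sec:pad}. Throughout, $k$ exceeds a sufficiently large absolute constant.

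\textbf{Step 1: the two values.} A reader who repeats $B$'s report succeeds with probability at least $1-\eta$. Given $A=(j,R_j)$, the source is uniform among the $s$-element subsets of $R_j$, so the best reader succeeds with probability $s/|R_j|$. For $j<J$, the size $|R_j|$ is stochastically at least $1+\mathrm{Bin}(k-1,r_j)$. The reciprocal of the latter has mean $(1-(1-r_j)^k)/(kr_j)\le1/(kr_j)$. We have $p_j=\eta r_j/2$ for $1\le j<J$, and $p_J\le\lambda$. Therefore
\[
V(A)\le\frac{2s}{k}+J\,\frac{\eta s}{2k}+\lambda\le\frac{3s}{k}\le\frac{900(\ln k)^{3/2}}{\sqrt k}.
\]

\textbf{Step 2: the simulation problem.} It remains to verify the hypothesis of Lemma~\ref{lem:sim}. The empty set is trivial, and complements are handled by $1-g_T$. So fix $T\subseteq[k]$ with $t=|T|/k\in[1/k,1/2]$. Put
\[
b=b(Z)=\Pr(B\in T\mid Z)=(1-\eta)\frac{|Z\cap T|}{s}+\eta t\ \in\ [\eta t,\,1-\eta/2].
\]
Couple the lists by taking independent uniform variables $U_i\in[0,1]$, independent of $Z$, and setting $R_j=Z\cup\{i:U_i\le r_j\}$ for $j<J$. We will construct variables $\delta_j\in[0,p_j]$ with
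\begin{equation}\label{eq:target}
\sum_{j=0}^J\E[\delta_j\mid Z]=b .
\end{equation}
Here $\delta_0$ will be a function of $R_0$, $\delta_J$ a function of $R_J=Z$, and each other $\delta_j$ a function of $(R_{j-1},R_j)$.

This is enough. For $1\le j<J$, given $(Z,R_j)$, the list $R_{j-1}$ adds each answer outside $R_j$ independently with probability $(r_{j-1}-r_j)/(1-r_j)$. So for every $j$ the conditional mean $\E[\delta_j\mid Z,R_j]$ is a function of $R_j$ alone. We may then take $g_T(j,R_j)=\E[\delta_j\mid Z,R_j]/p_j\in[0,1]$, and \eqref{eq:target} says that $\E[g_T(A)\mid Z]=b$.

\textbf{Step 3: unbiased estimates.} From now on, probabilities and expectations are conditional on $Z$. Let $\ell$ be the least $j\le J-1$ with $r_j\le t$, or $\ell=J-1$ if there is none. Then $t\le2r_j$ for all $j\le\ell$. For these $j$, use the randomized-response estimator \citep{warner}
\[
Y_j=(1-\eta)\frac{|R_j\cap T|-r_j|T|}{(1-r_j)s}+\eta t ,
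\]
which is a function of $R_j$. With $X_j=|R_j\cap(T\setminus Z)|\sim\mathrm{Bin}(|T\setminus Z|,r_j)$, we have
\[
Y_j-b=\frac{(1-\eta)(X_j-\E X_j)}{(1-r_j)s},\qquad\operatorname{Var}X_j\le r_jtk\le2r_j^2k .
\]
In particular, $\E Y_j=b$ and $|Y_j-b|\le2|X_j-\E X_j|/s\le2k/s$.

Bernstein's inequality \citep[Chapter~2]{blm} states that a binomial variable with variance at most $v$ deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2v+2x/3))$. Take $v=2r_j^2k$ and $x=6r_jk\lambda$. Then $x^2=36r_j^2k\ln k$, and $2v+2x/3\le8r_j^2k$ because $\lambda\le r_j$. Also, $2x/s\le\eta r_j/24=a_j/3$. So the event
\[
\mathcal G=\{\,|Y_j-b|\le a_j/3\ \text{ for all }j\le\ell\,\}
\]
fails with probability at most $2Jk^{-9/2}\le k^{-4}$.

\textbf{Step 4: telescoping.} Put $C_{-1}=0$ and $C_j=(Y_j-a_j)_+$ for $0\le j\le\ell$. For these $j$, let $\delta_j$ be the point of $[0,p_j]$ nearest to $C_j-C_{j-1}$.

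On $\mathcal G$ no truncation occurs. For $j=0$ this is because $0\le C_0\le b\le1-\eta/2\le p_0$. For $1\le j\le\ell$ we have $a_{j-1}=2a_j$, so $|Y_j-Y_{j-1}|\le a_j$ and
\[
(Y_j-a_j)-(Y_{j-1}-a_{j-1})=a_j+Y_j-Y_{j-1}\in[0,2a_j].
\]
The positive part is nondecreasing and $1$-Lipschitz, so $C_j-C_{j-1}\in[0,2a_j]\subseteq[0,p_j]$. Thus $\Sigma:=\sum_{j\le\ell}\delta_j$ equals $C_\ell$ on $\mathcal G$. It always lies in $[0,1]$.

\textbf{Step 5: exact correction.} Let $\zeta=b-\E\Sigma$, which is a function of $Z$. To obtain \eqref{eq:target}, the levels above $\ell$ must contribute exactly $\zeta$.

\emph{Case 1: $\ell=J-1$.} On $\mathcal G$,
\[
\frac\eta k\ \le\ \min\Bigl\{b,\frac{2a_\ell}{3}\Bigr\}\ \le\ b-C_\ell\ \le\ \frac{4a_\ell}{3}.
\]
Off $\mathcal G$ we have $|b-\Sigma|\le1$. Since $a_\ell\ge\eta\lambda/8$, it follows that
\[
0\le(1-k^{-4})\frac\eta k-k^{-4}\le\zeta\le\frac{4a_\ell}{3}+k^{-4}\le2a_{J-1}=p_J .
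\]
Take $\delta_J=\zeta$.

\emph{Case 2: $\ell<J-1$.} Now $r_\ell\le t$, so $b\ge\eta t\ge8a_\ell$. Hence $\Sigma=Y_\ell-a_\ell$ on $\mathcal G$. In every outcome, $|\Sigma-(Y_\ell-a_\ell)|\le2+2k/s\le k$. Since $\E Y_\ell=b$, we get
\[
|\zeta-a_\ell|\le k^{-3}\le a_{J-1}.
\]
Take the constant $\delta_{\ell+1}=a_\ell-a_{J-1}\in[0,p_{\ell+1}]$, take $\delta_j=0$ for $\ell+1<j<J$, and take $\delta_J=\zeta-a_\ell+a_{J-1}\in[0,p_J]$.

In both cases \eqref{eq:target} holds for every value of $Z$. Lemma~\ref{lem:sim} completes the proof.
\end{proof}

\end{document}
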